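\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\makeatletter
\renewcommand{\subsection}{\@startsection
{subsection}{2}{0mm}{\baselineskip}{-0.25cm}{\normalfont\normalsize\bfseries}}
\makeatother

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\EQ}{\mathbb E^{\mathbf Q}}
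\newcommand{\one}{\mathbf 1}
\newcommand{\ud}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\inter}{\operatorname{int}}

\begin{document}

\title{Optimal Liquidation under Partial Information:\\
A Short Proof of the Viscosity Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Colaneri, Eksi, Frey and Sz\"olgyenyi considered a trader who sells a position at a bounded rate,
while the bid price jumps with an intensity that depends on this rate and on a hidden finite-state
Markov chain. Under boundedness and continuity assumptions on the intensities, they proved that the
value function is the only continuous viscosity solution of its dynamic programming equation, and
that a comparison principle holds in the interior of the state space. We give a short,
self-contained proof of this theorem under the same assumptions. One identity, obtained by splitting
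the reward of a fixed strategy at the first price jump, yields both Lipschitz continuity and dynamic
programming. An explicit barrier then allows us to compare bounded semicontinuous sub- and
supersolutions directly with the value function. The proof uses no filtering theorem, no Markov
decision model and no theory of exit-time problems. It also shows that the sign, growth and
boundary-value hypotheses of the original comparison principle can be dropped.
\end{abstract}

\section{Introduction}

A trader who unwinds a large position moves the price against herself, and she usually has to infer
the state of the market from the price alone. \citet{CEFS} proposed a model with both features. The
bid price is a pure jump process, and its jump intensity depends on the selling rate and on an
unobserved Markov chain. Once the price level is scaled out, the value function $V$ depends on time,
on the inventory and on the trader's belief about the chain. The associated Hamilton--Jacobi--Bellman
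(HJB) equation is nonlocal, because each price jump triggers a Bayesian update of the belief. The main
result of \cite{CEFS}, Theorem~5.3 there, states that $V$ is the only continuous viscosity solution of
this equation and provides a comparison principle.

The original proof has four stages. The filtering equations turn the problem into one for a piecewise
deterministic Markov process (PDMP). This is rewritten as a contracting Markov decision model, using
the theory in \citet{Davis} and \citet{BR}. The Bellman operator is shown to preserve continuity, which
is delicate because the time at which the inventory runs out is a discontinuous function of the initial
state. Finally, the nonlocal term is frozen, two theorems of \citet{Barles} on deterministic exit-time
problems are applied, and a monotone iteration gives the comparison principle.

We replace these stages by two elementary arguments. The first concerns a \emph{fixed} strategy, viewed
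as a function of the observed jumps and allowed to run on, without earning anything, after the
inventory is exhausted. Its expected reward is linear in the belief and Lipschitz in the inventory, and
the exit time plays no role. Splitting the reward at the first jump gives an identity from which
Lipschitz continuity in time and the Bellman equation follow in a few lines each. The second argument
compares a sub- or supersolution with $V$ itself. Because $V$ is Lipschitz, the gradients produced by
doubling the variables stay bounded, and one can pass to the limit without estimating the Hamiltonian.
A single explicit barrier absorbs the nonlocal term and keeps the point of contact away from the part of
the boundary where $V$ is not prescribed.

The result is Theorem~\ref{thm:main}. It holds under Assumption~\ref{ass}, which follows from the
assumptions of \cite{CEFS}: essentially, the jump intensities are comparable to a fixed finite measure
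and depend continuously on time and on the rate. The theorem contains the original one and adds two
things. The value function is Lipschitz, and the comparison principle covers all bounded semicontinuous
sub- and supersolutions.

We turn to related work and to the origin of the tools, none of which is new in itself. Viscosity
solutions for PDMP control were studied by \citet{SonerII} and \citet{DF}. The fixed point method of
\cite{DF} underlies the proof in \cite{CEFS}, where it is noted that the boundary hypotheses of
\cite{DF} fail in the liquidation model. \citet{BK} extend that method to path-dependent problems.
Partially observed chains are treated by \citet{Calvia} for noise-free observations and by \citet{CF}
for Brownian observations. The work closest to our first argument is \citet{BC}, who control a point
process with an unknown constant parameter and unbounded controls. Working under a reference
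probability, they prove in turn regularity in space, dynamic programming at fixed times, continuity in
time and dynamic programming at stopping times. Linearity of the reward in the belief is a classical
observation, see \citet{SS}, and first-jump decompositions are the basic tool of \cite{Davis}. Doubling
of variables is due to \citet{CL}, and it is well known that it simplifies when one of the two
functions is Lipschitz. The inward shift in Lemma~\ref{lem:touch} is that of \citet{SonerI}. Strict
supersolutions are a standard device in comparison proofs; for a Bayesian control problem see
\citet{BDD}. The stationary strategy in the appendix follows \citet{Blackwell}. Our contribution is the
way these tools are combined. We know of no earlier proof of the theorem other than the one in
\cite{CEFS}.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:partial} sets up the reference
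probability and the notation for beliefs. Section~\ref{sec:I} proves Lipschitz continuity and the
Bellman equation. The main theorem is stated and proved in Section~\ref{sec:II}. The appendix verifies
that our value function equals the one defined in \cite{CEFS} through the PDMP.

\section{The Model}\label{sec:model}

\subsection{The liquidation problem.}
Fix a horizon $T>0$, a maximal inventory $w_0>0$, a discount rate $\rho\ge0$ and a compact interval
$A=[0,\nu^{\max}]$ of selling rates. The trader starts at time $t\in[0,T]$ with $w\in[0,w_0]$ shares.
The bid price jumps at times $T_1<T_2<\cdots$ in $(t,T]$, by relative amounts $\zeta_1,\zeta_2,\dots$.
Since revenues are proportional to the initial price, we take this price to be one, so that
$S_s=\prod_{T_n\le s}(1+\zeta_n)$.

A \emph{strategy} is a Borel map $\sigma$ that assigns a rate $\sigma(s,\omega)\in A$ to each
$s\in[0,T]$ and each finite list $\omega$ of jump times and sizes. The same strategy can thus be used
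from every initial condition. The selling rate and the inventory are
\[
\nu_s=\sigma\big(s,(T_n,\zeta_n)_{T_n<s}\big),\qquad W_s=\Big(w-\int_t^s\nu_u\,\ud u\Big)^+ .
\]
Let $f$ be the temporary price impact, put $\ell(\nu)=\nu(1-f(\nu))$, and let $h(w)$ be the value of $w$
unsold shares at unit price. The discounted revenue is
\begin{equation}\label{eq:revenue}
\int_t^T e^{-\rho(s-t)}S_s\,\ell(\nu_s)\one_{\{W_s>0\}}\,\ud s+e^{-\rho(T-t)}S_T\,h(W_T).
\end{equation}
In \cite{CEFS} everything is stopped when $W$ reaches zero. As we assume $h(0)=0$, this gives the same
revenue.

\subsection{Price dynamics and assumptions.}
Let $Y$ be an unobserved Markov chain on $\{1,\dots,K\}$ with generator $Q=(q^{ij})$. The law $\pi$ of
$Y_t$ is a row vector in the probability simplex $\cS^K$, whose vertices we call $e_1,\dots,e_K$. An
initial condition is a point
\[
y=(t,w,\pi)\in\cY:=[0,T]\times[0,w_0]\times\cS^K .
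\]
Let $\eta$ be a finite measure with compact support $\cZ\subset(-1,\infty)$. At time $s$, in state $j$
and at selling rate $\nu$, jumps of size $z$ arrive with intensity $k_j(s,\nu,z)\,\eta(\ud z)$, where
$k_j$ is a Borel function on $[0,T]\times A\times\cZ$. We write
\[
k(y,\nu,z)=\sum_j\pi^jk_j(t,\nu,z),\quad
\lambda_j(t,\nu)=\int k_j(t,\nu,z)\,\eta(\ud z),\quad
\lambda(y,\nu)=\sum_j\pi^j\lambda_j(t,\nu).
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(i)] There is $M\ge1$ such that $M^{-1}\le k_j\le M$ for all $j$.
\item[(ii)] The measures $k_j(t,\nu,z)\,\eta(\ud z)$ are weakly continuous in $(t,\nu)$.
\item[(iii)] For each $z\in\cZ$, the ratios $k_j(t,\nu,z)/k(y,\nu,z)$ are continuous in $(y,\nu)$.
\item[(iv)] $f$ is continuous on $A$, $h$ is Lipschitz on $[0,w_0]$, and $h(0)=0$.
\end{itemize}
\end{assumption}

All of this holds in \cite{CEFS}. Condition (i) comes from Assumption~2.1 there. Conditions (ii) and
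(iii) come from Assumption~4.7, which in addition requires (iii) uniformly in $z$.\footnote{That
assumption is phrased for convergent sequences with $t_n<T$. Such points are dense, so a diagonal
argument gives continuity along all convergent sequences.} Moreover, $f$ is continuous in \cite{CEFS},
and $h$ is increasing and concave with $h(0)=0$ and $h(w)\le w$, hence $1$-Lipschitz.

We denote the expectation of \eqref{eq:revenue} by $J(y,\sigma)$, and the \emph{value function} by
$V(y)=\sup_\sigma J(y,\sigma)$. It is called $V'$ in \cite{CEFS}; see Proposition~\ref{prop:pdmp}.
Writing $h(y)=h(w)$, we clearly have
\begin{equation}\label{eq:Gamma}
V=h\quad\text{on}\quad\Gamma:=\{y\in\cY\colon w=0\text{ or }t=T\}.
\end{equation}
The letter $C$ stands for constants that do not depend on the initial condition or on the strategy.

\section{Partial Information}\label{sec:partial}

\subsection{Reference probability.}
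As in \cite{CEFS}, the model is defined by a change of measure. Under a probability $\bQ$, let
$(T_n,\zeta_n)$ be the atoms of a Poisson measure on $(t,T]\times\cZ$ with intensity
$\ud s\,\eta(\ud z)$, independent of $Y$. Since the $k_j$ are bounded,
\[
L_s=\exp\Big(\int_t^s\big(\eta(\cZ)-\lambda_{Y_u}(u,\nu_u)\big)\ud u\Big)
\prod_{T_n\le s}k_{Y_{T_n}}(T_n,\nu_{T_n},\zeta_n)
\]
is a $\bQ$-martingale. By Girsanov's theorem \cite[Chapter~VIII]{Bremaud}, the jumps have the required
intensity under the historical probability $\ud\bP=L_T\,\ud\bQ$. With $G_s=e^{-\rho(s-t)}S_sL_s$ we thus
have
\begin{equation}\label{eq:J}
J(y,\sigma)=\EQ\Big(\int_t^TG_s\,\ell(\nu_s)\one_{\{W_s>0\}}\,\ud s+G_T\,h(W_T)\Big).
\end{equation}
The process $G$ does not depend on $w$. It satisfies $0\le G_s\le e^{\eta(\cZ)T}C^N$, where $N$ is the
Poisson distributed number of atoms. This bound, and conditioning on $Y_t$, give
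\begin{equation}\label{eq:linear}
\EQ\Big(\sup_{s}G_s\Big)\le C,\qquad |J|\le C,\qquad
J(t,w,\pi,\sigma)=\sum_j\pi^jJ(t,w,e_j,\sigma).
\end{equation}

\subsection{Beliefs up to the first jump.}
Define the Bayes update $B$, the vector field $g$ and the positive linear operator $I$ by
\begin{align*}
B(y,\nu,z)&=\Big(t,\,w,\,\big(\pi^jk_j(t,\nu,z)/k(y,\nu,z)\big)_{j}\Big),\\
g(y,\nu)&=\Big(1,\,-\nu,\,\big((\pi Q)^j+\pi^j(\lambda(y,\nu)-\lambda_j(t,\nu))\big)_{j}\Big),\\
I\Psi(y,\nu)&=\int(1+z)\,\Psi\big(B(y,\nu,z)\big)\,k(y,\nu,z)\,\eta(\ud z).
\end{align*}
Note that $I1\le\kappa:=M\int(1+z)\,\eta(\ud z)$. In the notation of \cite{CEFS} one has $k_j/k=1+u^j$
and $\int u^jk\,\ud\eta=\lambda_j-\lambda$. So $g$ is their vector field without its price component,
and $I$ is their operator $\overline Q{}'$.

Let $\cA$ be the set of Borel functions $\alpha\colon[0,T]\to A$. For $y\in\cY$, $\alpha\in\cA$ and
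$s\in[t,T]$ put
\begin{gather*}
p_s^j=\EQ\Big(e^{-\int_t^s(\rho+\lambda_{Y_u}(u,\alpha_u))\ud u}\,\one_{\{Y_s=j\}}\Big),\qquad
m_s=\sum_jp_s^j\in(0,1],\\
w_s=\Big(w-\int_t^s\alpha_u\,\ud u\Big)^+,\qquad y_s=(s,w_s,p_s/m_s)\in\cY .
\end{gather*}
The vector $p_s$ is the law of a killed Markov chain, so it solves the forward equation
$\dot p_s^j=(p_sQ)^j-(\rho+\lambda_j(s,\alpha_s))p_s^j$ with $p_t=\pi$. Summation and the quotient rule
give, for almost every $s$,
\begin{equation}\label{eq:flow}
\dot m_s=-\big(\rho+\lambda(y_s,\alpha_s)\big)m_s,\qquad \dot y_s=g(y_s,\alpha_s),
\end{equation}
except that $w_s$ stays at zero once it gets there. In particular
\begin{equation}\label{eq:speed}
|m_s-1|+|y_s-y|\le C(s-t).
\end{equation}

\section{Control Problem I: Analysis via the First Jump}\label{sec:I}

\subsection{Lipschitz continuity.}
Until the first jump, a strategy $\sigma$ follows the control $\sigma(\cdot,\emptyset)\in\cA$. After a
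first jump $(s,z)$ it follows the strategy $\sigma^{s,z}(u,\omega):=\sigma\big(u,((s,z),\omega)\big)$.

\begin{lemma}\label{lem:jump}
Let $y\in\cY$, let $\sigma$ be a strategy and put $\alpha=\sigma(\cdot,\emptyset)$. For every
$r\in[t,T]$,
\begin{equation}\label{eq:jump}
\begin{split}
J(y,\sigma)={}&\int_t^rm_s\,\ell(\alpha_s)\one_{\{w_s>0\}}\,\ud s+m_rJ(y_r,\sigma)\\
&+\int_t^r\!\!\int m_s(1+z)\,J\big(B(y_s,\alpha_s,z),\sigma^{s,z}\big)\,k(y_s,\alpha_s,z)\,
\eta(\ud z)\,\ud s .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Split the payoff in \eqref{eq:J} into the running payoff before $T_1\wedge r$, the remainder on
$\{T_1>r\}$, and the remainder on $\{T_1\le r\}$. We have $\bQ(T_1>s)=e^{-\eta(\cZ)(s-t)}$, and
$(T_1,\zeta_1)$ has law $e^{-\eta(\cZ)(s-t)}\ud s\,\eta(\ud z)$. This exponential cancels the factor
$e^{\eta(\cZ)(s-t)}$ in $G_s$. Given $T_1>r$, or given $(T_1,\zeta_1)=(s,z)$, the later atoms again form
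a Poisson measure independent of $Y$. Since $G$ is multiplicative over time intervals, the Markov
property of $Y$ at the fixed times $r$ and $s$ shows that the three parts have expectations
\begin{gather*}
\int_t^r\sum_jp_s^j\,\ell(\alpha_s)\one_{\{w_s>0\}}\,\ud s,\qquad\sum_jp_r^j\,J(r,w_r,e_j,\sigma),\\
\int_t^r\!\!\int\sum_jp_s^j\,(1+z)\,k_j(s,\alpha_s,z)\,J(s,w_s,e_j,\sigma^{s,z})\,\eta(\ud z)\,\ud s .
\end{gather*}
By the linearity in \eqref{eq:linear}, these are the three terms of \eqref{eq:jump}.
\end{proof}

\begin{lemma}\label{lem:lip}
The functions $J(\cdot,\sigma)$ are Lipschitz on $\cY$, uniformly in $\sigma$. Hence $V$ is Lipschitz.
\end{lemma}

\begin{proof}
For the variable $\pi$ this follows from \eqref{eq:linear}. Raising the inventory from $w$ to $w'$
changes neither $\nu$ nor $G$. As $|\ell(\nu)|\le C\nu$ and $h$ is Lipschitz, the payoff in \eqref{eq:J}
changes by at most
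\[
C\Big(\int_t^T\nu_s\one_{\{w\le\int_t^s\nu_u\ud u<w'\}}\,\ud s+w'-w\Big)\sup_sG_s
\le2C(w'-w)\sup_sG_s .
\]
This settles the variable $w$. Finally, the two integrals in \eqref{eq:jump} are bounded by $C(r-t)$. By
\eqref{eq:speed} and the two cases just treated, so is the difference between $m_rJ(y_r,\sigma)$ and
$J(r,w,\pi,\sigma)$. Thus $|J(t,w,\pi,\sigma)-J(r,w,\pi,\sigma)|\le C(r-t)$.
\end{proof}

\subsection{The Bellman equation.}
For a bounded Borel function $\Psi$ on $\cY$ let
\[
\cL_r^\alpha\Psi(y)=\int_t^rm_s\big(\ell(\alpha_s)\one_{\{w_s>0\}}+I\Psi(y_s,\alpha_s)\big)\ud s
+m_r\Psi(y_r).
\]

\begin{proposition}\label{prop:dpp}
For all $y\in\cY$ and $r\in[t,T]$ we have $V(y)=\sup_{\alpha\in\cA}\cL_r^\alpha V(y)$.
\end{proposition}

\begin{proof}
Inserting $J\le V$ on the right of \eqref{eq:jump} gives ``$\le$''. For the converse let $\eps>0$.
Choose an $\eps/2$-optimal strategy at each point of a finite net in $\cY$, and let $\sigma_x$ be the
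one chosen at the first net point nearest to $x$. The map $x\mapsto\sigma_x$ takes finitely many values,
each on a Borel set. If the net is fine enough, Lemma~\ref{lem:lip} gives
\begin{equation}\label{eq:select}
J(x,\sigma_x)\ge V(x)-\eps\qquad\text{for all }x\in\cY .
\end{equation}
Given $\alpha\in\cA$, define a strategy as follows. Use $\alpha$ up to $T_1\wedge r$. If the first jump
is $(s,z)$ with $s\le r$, continue with $\sigma_{B(y_s,\alpha_s,z)}$, applied to the later jumps.
Otherwise continue with $\sigma_{y_r}$. For this strategy \eqref{eq:jump} and \eqref{eq:select} yield
$V(y)\ge\cL_r^\alpha V(y)-(1+\kappa T)\eps$.
\end{proof}

In \cite{CEFS} the value function is formally defined through a PDMP with state $(y,S)$. Between jumps
$y$ follows the field $g$ and $S$ is constant, and with intensity $k(y,\nu,z)\,\eta(\ud z)$ the state
jumps to $(B(y,\nu,z),S(1+z))$. An \emph{open-loop strategy} selects a control in $\cA$ at the start and
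after each jump, as a measurable function of the current state and of the number of jumps so far.

\begin{proposition}\label{prop:pdmp}
For the PDMP started at $(y,1)$, the supremum of the expected revenue \eqref{eq:revenue} over all
open-loop strategies equals $V(y)$.
\end{proposition}

This serves only to match the two definitions and is not used below. It is proved in
Appendix~\ref{app}.

\section{Control Problem II: Viscosity Solutions}\label{sec:II}

\subsection{The characterization.}
For a bounded Borel function $\Psi$ on $\cY$, a real number $a$ and $\xi\in\mathbb R^{K+2}$, put
\begin{align*}
H_\Psi(y,a,\xi,\nu)&=\ell(\nu)+g(y,\nu)\cdot\xi-\big(\rho+\lambda(y,\nu)\big)a+I\Psi(y,\nu),\\
F_\Psi(y,a,\xi)&=-\sup_{\nu\in A}H_\Psi(y,a,\xi,\nu).
\end{align*}
Interior and boundary of $\cY$ are taken relative to its affine hull. The HJB equation is
\begin{equation}\label{eq:HJB}
F_v\big(y,v(y),\nabla v(y)\big)=0\ \text{ in }\inter\cY,\qquad v=h\ \text{ on }\partial\cY .
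\end{equation}
We use the notion of solution from \cite[Definition~5.2]{CEFS}, in which the boundary condition is
relaxed.

\begin{definition}\label{def}
A bounded upper semicontinuous (u.s.c.) function $v$ on $\cY$ is a \emph{subsolution} of \eqref{eq:HJB}
if, whenever $\phi\in\mathcal C^1(\cY)$ and $v-\phi$ has a local maximum at $y\in\cY$,
\[
F_v\big(y,v(y),\nabla\phi(y)\big)\le0,\qquad\text{or else}\quad y\in\partial\cY\text{ and }v(y)\le h(y).
\]
A \emph{supersolution} is a bounded lower semicontinuous (l.s.c.) function that satisfies the same
condition at local minima, with both inequalities reversed. A \emph{viscosity solution} is a function
that is both.
\end{definition}

By a cutoff, it is enough that $\phi$ be $\mathcal C^1$ near $y$. Consider the relatively open set
\[
\cO=\{y\in\cY\colon t>0,\ w<w_0,\ \pi^j>0\text{ for all }j\}.
\]
It contains $\inter\cY$, and $\cO\cap\partial\cY\subset\Gamma$.

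\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} the following statements hold.
\begin{itemize}
\item[(a)] $V$ is a Lipschitz continuous viscosity solution of \eqref{eq:HJB}.
\item[(b)] If $v$ is a subsolution and $u$ is a supersolution of \eqref{eq:HJB}, then $v\le V\le u$ on
$\cO$.
\item[(c)] Every continuous viscosity solution of \eqref{eq:HJB} equals $V$ on $\cY$.
\end{itemize}
\end{theorem}

This contains \cite[Theorem~5.3]{CEFS}. There the conclusion of (b) is $v\le u$ on $\inter\cY$, under
the additional hypotheses that $u,v\ge0$, that $u/w$ and $v/w$ are bounded, and that $u=v=h$ at the
points of $\Gamma$ where all $\pi^j$ are positive.

\subsection{Three lemmas.}
The first lemma is all the regularity of the Hamiltonian that we need.

\begin{lemma}\label{lem:sc}
If $\Psi$ is bounded and u.s.c., then $H_\Psi$ and $-F_\Psi$ are u.s.c. The same is true with l.s.c.\ in
place of u.s.c.
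\end{lemma}

\begin{proof}
The functions $\ell$, $g$ and $\lambda$ are continuous, and a supremum over the compact set $A$
preserves both kinds of semicontinuity. As $I$ is linear, it remains to show that $I\Psi$ is u.s.c.\
when $\Psi$ is. Let $(y_n,\nu_n)\to(y,\nu)$. Put $b_n(z)=(1+z)\Psi(B(y_n,\nu_n,z))$, and define $b$
likewise from $(y,\nu)$. Then
\[
I\Psi(y_n,\nu_n)\le M\int(b_n-b)^+\,\ud\eta+\int b(z)\,k(y_n,\nu_n,z)\,\eta(\ud z).
\]
Assumption~\ref{ass}(iii) gives $\limsup b_n\le b$ pointwise, so the first term tends to zero by
dominated convergence. The second tends to $I\Psi(y,\nu)$. Indeed, for continuous $b$ this is
Assumption~\ref{ass}(ii), and the general case follows because $0\le k\le M$ and continuous functions
are dense in $L^1(\eta)$.
\end{proof}

Next comes the barrier. For $\gamma>0$ let
\[
\theta(y)=e^{\gamma t}\,t\,(w_0-w)\,\pi^1\cdots\pi^K .
\]
This function is continuous and nonnegative on $\cY$, and $\cO=\{\theta>0\}$. On $\cO$ we set
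$\psi=1/\theta$.

\begin{lemma}\label{lem:barrier}
The maps $B(\cdot,\nu,z)$ send $\cO$ into itself. If $\gamma$ is large enough, then
$g\cdot\nabla\psi+I\psi\le-\psi$ on $\cO\times A$.
\end{lemma}

\begin{proof}
The update $B$ fixes $t$ and $w$ and multiplies each $\pi^j$ by at least $M^{-2}$. Hence it preserves
$\cO$, and $I\psi\le\kappa M^{2K}\psi$. Moreover,
\[
-\frac{g\cdot\nabla\psi}{\psi}
=\gamma+\frac1t+\frac{\nu}{w_0-w}+\sum_j\Big(\frac{(\pi Q)^j}{\pi^j}+\lambda-\lambda_j\Big)
\ge\gamma+\sum_j\big(q^{jj}-M\eta(\cZ)\big).
\]
Choose $\gamma$ so that the right-hand side is at least $1+\kappa M^{2K}$.
\end{proof}

We fix such a $\gamma$. The last lemma does not involve the equation.

\begin{lemma}\label{lem:touch}
Let $U$ be Lipschitz on $\cY$, let $v$ be u.s.c.\ near $\bar y\in\cY$, and suppose that $v-U$ has a
local maximum at $\bar y$. Then there are points $x_n\in\cY$ and $y_n\in\inter\cY$, smooth functions
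$\phi_n$ and $\chi_n$, and a vector $\xi$ such that $v-\phi_n$ has a local maximum at $x_n$, $U-\chi_n$
has a minimum at $y_n$, and
\[
x_n,\,y_n\to\bar y,\qquad v(x_n)\to v(\bar y),\qquad\nabla\phi_n(x_n),\,\nabla\chi_n(y_n)\to\xi .
\]
\end{lemma}

\begin{proof}
Let $D$ be a compact neighbourhood of $\bar y$ in $\cY$ on which $v$ is u.s.c.\ and $v-U$ is maximal at
$\bar y$. Take a ball of the affine hull that lies in $\cY$, with centre $c$ and radius $\delta$. For
$\eps\in(0,1)$ and $x\in\cY$ put $P_\eps x=(1-\eps)x+\eps c$. By convexity, the ball with centre
$P_\eps x$ and radius $\eps\delta$ lies in $\cY$. Let $(x_\eps,y_\eps)$ maximize
\[
\Phi(x,y)=v(x)-U(y)-|x-\bar y|^2-\eps^{-2}|y-P_\eps x|^2\qquad\text{over }D\times\cY .
\]
Since $U$ is Lipschitz, the inequality $\Phi(x_\eps,y_\eps)\ge\Phi(x_\eps,P_\eps x_\eps)$ gives
$|y_\eps-P_\eps x_\eps|\le C\eps^2$, with $C$ independent of $\eps$. Therefore $y_\eps\in\inter\cY$ for
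small $\eps$, we have $|y_\eps-x_\eps|\le C\eps$, and $\xi_\eps=2\eps^{-2}(P_\eps x_\eps-y_\eps)$ is
bounded. The inequality $\Phi(x_\eps,y_\eps)\ge\Phi(\bar y,P_\eps\bar y)$ now gives
\[
|x_\eps-\bar y|^2+\big[(v-U)(\bar y)-(v-U)(x_\eps)\big]\le C\eps .
\]
Both terms on the left are nonnegative, so $x_\eps\to\bar y$ and $v(x_\eps)\to v(\bar y)$. Take
\[
\phi_\eps(x)=|x-\bar y|^2+\eps^{-2}|y_\eps-P_\eps x|^2,\qquad
\chi_\eps(y)=-\eps^{-2}|y-P_\eps x_\eps|^2 .
\]
Their gradients at $x_\eps$ and $y_\eps$ are $2(x_\eps-\bar y)+(1-\eps)\xi_\eps$ and $\xi_\eps$. It
remains to let $\eps\to0$ along a sequence for which $\xi_\eps$ converges.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}.}
(a) By Lemma~\ref{lem:lip}, $V$ is Lipschitz, and by \eqref{eq:Gamma} there is nothing to check on
$\Gamma$. Let $y\in\cY\setminus\Gamma$, and let $\phi\in\mathcal C^1(\cY)$ be normalized so that
$\phi(y)=V(y)$. If $r>t$ is close to $t$, then $w_r>0$ for every $\alpha\in\cA$. Differentiating
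$m_s\phi(y_s)$ with the help of \eqref{eq:flow}, we obtain
\[
\cL_r^\alpha V(y)-V(y)
=\int_t^rm_s\,H_V\big(y_s,\phi(y_s),\nabla\phi(y_s),\alpha_s\big)\ud s+m_r(V-\phi)(y_r).
\]
By Proposition~\ref{prop:dpp}, the supremum over $\alpha$ of the left-hand side is zero. The function
$H_V$ is continuous by Lemma~\ref{lem:sc}, hence uniformly continuous on compact sets. In view of
\eqref{eq:speed}, the supremum over $\alpha$ of the integral is therefore
\[
-(r-t)\,F_V\big(y,V(y),\nabla\phi(y)\big)+o(r-t).
\]
If $y$ is a local maximum of $V-\phi$, then $(V-\phi)(y_r)\le0$ for all $\alpha$ once $r-t$ is small, and
we conclude that $F_V(y,V(y),\nabla\phi(y))\le0$. At a local minimum both inequalities are reversed.

\medskip\noindent
(b) Suppose that $v>V$ somewhere in $\cO$. Then the u.s.c.\ function $\theta\,(v-V)$ attains a maximum
$\mu>0$ over $\cY$, at a point $\bar y$ which must lie in $\cO$. Thus
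\begin{equation}\label{eq:contact}
v-V\le\mu\psi\ \text{ on }\cO,\qquad\text{with equality at }\bar y .
\end{equation}
Apply Lemma~\ref{lem:touch} to $v-\mu\psi$ and $V$. For large $n$ we have $x_n\in\cO$ and
$v(x_n)>V(x_n)$. If $x_n\in\partial\cY$, then $x_n\in\Gamma$, and so $v(x_n)>h(x_n)$. Hence the first
alternative of Definition~\ref{def} holds for $v$ at $x_n$, with test function $\phi_n+\mu\psi$. By (a),
the supersolution inequality holds for $V$ at the interior point $y_n$, with test function $\chi_n$.
Lemma~\ref{lem:sc} lets us pass to the limit in both, which gives
\begin{equation}\label{eq:limit}
F_v\big(\bar y,v(\bar y),\xi+\mu\nabla\psi(\bar y)\big)\le0\le F_V\big(\bar y,V(\bar y),\xi\big).
\end{equation}
On the other hand, \eqref{eq:contact} and Lemma~\ref{lem:barrier} show that at $\bar y$, for every
$\nu\in A$,
\begin{equation}\label{eq:strict}
\begin{split}
H_v(\bar y,v,\xi+\mu\nabla\psi,\nu)-H_V(\bar y,V,\xi,\nu)
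&=\mu\,g\cdot\nabla\psi-(\rho+\lambda)\mu\psi+I(v-V)\\
&\le\mu\,(g\cdot\nabla\psi+I\psi)\le-\mu\psi(\bar y).
\end{split}
\end{equation}
So the left-hand side of \eqref{eq:limit} exceeds the right-hand side by at least $\mu\psi(\bar y)>0$.
This is a contradiction, and $v\le V$ on $\cO$.

The argument for $u$ differs only in signs. If $u<V$ somewhere in $\cO$, let $\mu>0$ be the maximum of
$\theta\,(V-u)$, attained at $\bar y$, and apply Lemma~\ref{lem:touch} to $-u-\mu\psi$ and $-V$. Now
$u(x_n)<V(x_n)$ rules out the boundary alternative, and in the limit
\[
F_V\big(\bar y,V(\bar y),-\xi\big)\le0\le F_u\big(\bar y,u(\bar y),-\xi-\mu\nabla\psi(\bar y)\big).
\]
This contradicts the computation \eqref{eq:strict}, carried out with $(V,u,-\xi-\mu\nabla\psi(\bar y))$
in place of $(v,V,\xi)$.

\medskip\noindent
(c) By (b), a continuous viscosity solution agrees with $V$ on $\cO$, which is dense in $\cY$.\qed

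\begin{remark}
The restriction to $\cO$ in (b) comes from the relaxed boundary condition. Let $v=V$ on $\cO$ and
$v=\max(V,h)$ elsewhere. This function is u.s.c., and $F_v\le F_V$. Every point is either a boundary
point at which $v=h$, or lies outside $\Gamma$ and has a neighbourhood on which $v=V$. By the proof of
(a), $v$ is a subsolution. It exceeds $V$ at any point outside $\cO$ where $V<h$.
\end{remark}

\appendix

\section{Open-loop strategies: proof of Proposition~\ref{prop:pdmp}}\label{app}

We let the PDMP run until $T$, with the inventory frozen once it reaches zero; this does not affect the
revenue. The field $g$ is a polynomial in $\pi$ with bounded coefficients, so its flow is unique, and by
\eqref{eq:flow} this flow is $y_s$. By \eqref{eq:flow} again, the probability of no jump in $(t,s]$,
multiplied by $e^{-\rho(s-t)}$, is $m_s$.

The PDMP can be constructed jump by jump for any strategy $\sigma$ in the sense of
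Section~\ref{sec:model}. Let $\widetilde J(y,\sigma)$ be the expected revenue from $(y,1)$. It is
bounded, because the jump rate and the jump sizes are. Conditioning on the first jump shows that
$\widetilde J$ satisfies \eqref{eq:jump} with $r=T$, and $\widetilde J=J=h$ at time $T$. Let $d(t)$ be
the supremum of $|J-\widetilde J|$ over all strategies and all initial conditions with starting time in
$[t,T]$. The function $d$ is bounded and monotone, and subtracting the two identities gives
$d(t)\le\kappa\int_t^Td(s)\,\ud s$. By Gronwall's inequality, $\widetilde J=J$.

For a given initial state, the states of the PDMP under an open-loop strategy are Borel functions of the
past jumps. An open-loop strategy is therefore a strategy in our sense, and its expected revenue is at
most $V(y)$.

Conversely, let $\eps>0$, take $\sigma_x$ from \eqref{eq:select}, and put
$\alpha^x=\sigma_x(\cdot,\emptyset)$. Consider the open-loop strategy that always selects $\alpha^x$ in
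the state $(x,S)$, and let $R(x)\le V(x)$ be its expected revenue from $(x,1)$. The function $R$ is
bounded and Borel. Conditioning on the first jump, and Lemma~\ref{lem:jump}, give
\[
R(x)=\cL_T^{\alpha^x}R(x),\qquad V(x)-\eps\le J(x,\sigma_x)\le\cL_T^{\alpha^x}V(x).
\]
Now let $d(t)$ be the supremum of $V-R$ over initial conditions with starting time in $[t,T]$. Since
$R=V$ at time $T$, subtraction gives $d(t)\le\eps+\kappa\int_t^Td(s)\,\ud s$. Hence
$R\ge V-\eps e^{\kappa T}$, and $\eps$ was arbitrary.\qed

\end{document}
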